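# Minimizing rational functions in fixed dimension: an exact semidefinite program of polynomial size, well posed at nondegenerate instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jibetean and de Klerk reformulated univariate rational minimization exactly as a semidefinite program (SDP), and asked whether this is possible in two variables. We give such a reformulation in every fixed number of variables, with any fixed number of constraints. Its size is polynomial in the degree. All its data, including the constraint matrices, are affine in the input coefficients. Its optimal value is the infimum for every input, with no assumption on attainment or on the zeros of the denominator.

Our main result concerns minimization over a fixed compact semi-algebraic set, or over $\mathbb R^n$ with an even degree bound. There the program can be chosen to be exact on all instances, of polynomial size, and primal and dual strictly feasible at every nondegenerate instance. Nondegenerate means that the denominator has no zero on the feasible set and that the minimizers satisfy the standard second order conditions, with points at infinity included in the unconstrained case. For deciding nonnegativity we obtain a program of polynomial size that is primal and dual strictly feasible at every input. The two strictly feasible constructions contain real constants that we do not estimate.

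## 1. Introduction

We consider the problem

$$p^*:=\inf\Big\{\frac{p(x)}{q(x)} : x\in S,\ q(x)\ne0\Big\},\qquad S=\{x\in\mathbb R^n: g_1(x)\ge0,\dots,g_m(x)\ge0\},\tag{1}$$

where all polynomials have degree at most $d$, with $d\ge2$, and $m=0$ is allowed.

For $n=1$, Jibetean and de Klerk [9], extending Nesterov [15], expressed $p^*$ as the value of one small SDP. For $n=2$ they obtained only a test for $\alpha\le p^*$, to be combined with bisection. They noted that the unconstrained problem is solvable in polynomial time for each fixed $n$, and left open whether it has an exact SDP reformulation when $n=2$ [9, §4.2].

The question needs a rule against computing the answer while writing down the program. We adopt the rule that the univariate reformulation obeys. An *affine SDP* with parameter $\theta\in\mathbb R^k$ is a problem

$$\sup_y\Big\{b_0(\theta)+\sum_i y_ib_i(\theta)\ :\ A_0(\theta)+\sum_i y_iA_i(\theta)\succeq0\Big\},\tag{2}$$

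in which all $b_i$ and $A_i$ are affine in $\theta$. Linear equations are written as pairs of inequalities. The *size* is the number of variables plus the order of the matrices. For us, $\theta$ is the list of input coefficients.

Interior point theory needs more than exactness. We call (2) *well posed* at $\theta$ if it is strictly feasible and its optimal set is nonempty and bounded. The dual is then strictly feasible too, and both properties survive arbitrary small errors in the data.

### 1.1. Earlier approaches

*Semidefinite lifts.* Scheiderer [19] proved that the nonnegative bivariate sextics do not form a projection of a spectrahedron. Closures of such projections are again such projections [5]. Hence there is no exact bivariate reformulation, of any size, in which $p$ enters only through $A_0$. This leaves open the programs (2).

*Hierarchies.* The relaxations of Lasserre [11] were adapted to rational functions in [9, 18]. For polynomial objectives, Nie [17] proved finite convergence under the archimedean and standard optimality conditions, at a level that depends on the instance. The Jacobian relaxation [16], applied to rational functions by Guo, Wang and Zhou [6], is exact at a finite level under regularity and attainment assumptions. Mai and Magron [13] treat singular problems by algebraic preprocessing. These results do not provide one program of polynomial size for all instances.

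*Denominators.* The bivariate test in [9] rests on a theorem of Hilbert, as used by de Klerk and Pasechnik [4]. In more variables, the degree bound of Lombardi, Perrucci and Roy [12] for such certificates is a tower of exponentials.

*Perturbation.* Hanzon and Jibetean [7] add a small multiple of $\sum_jx_j^e$ to a polynomial, which makes its gradient ideal zero-dimensional. Jibetean and Laurent [10] solve each perturbed problem by SDP and obtain approximations of the infimum. Their algebra is our starting point.

### 1.2. Outline of this paper

Section 2 replaces (1) by a penalized problem. In Section 3 the perturbation parameter becomes an indeterminate of a sum of squares identity. This gives an explicit affine SDP of size $d^{O(n+m)}$ with value $p^*$ on all instances (Theorem 1).

That program is not well posed. Sections 4 and 5 address this in two settings, with $\theta=(p,q)$.

- **(C)** The $g_i$ are fixed, and $S$ is nonempty and compact. An instance is *regular* if $q$ has no zero on $S$ and every global minimizer satisfies linear independence of the active gradients, strict complementarity, and the second order sufficient condition.
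- **(U)** $S=\mathbb R^n$ and $d$ is even. Let $p^h,q^h$ be the homogenizations of degree $d$. An instance is *regular* if $q^h$ has no zero on the unit sphere, and $p^h/q^h$, restricted to the sphere, has a nonsingular Hessian at every global minimizer.

Theorem 2 gives a nonnegativity test that is well posed at every input. Theorem 3, the main result, gives a single program that is exact at every instance and well posed at every regular one. Both have size polynomial in $d$ for fixed $n$ and $m$.

### 1.3. Notation

The Euclidean norm is $|\cdot|$. We put $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. Constants in exponents $O(\cdot)$ are absolute. A *circuit* uses additions, multiplications and real constants. A *real point* of a real algebra is a homomorphism onto $\mathbb R$.

## 2. Problem reformulation

Introduce $u=(x,z,s)\in\mathbb R^\nu$, where $\nu=n+m+1$, and put

$$f=zp(x),\qquad H=(zq(x)-1)^2+\sum_i(g_i(x)-s_i^2)^2.$$

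Then $p^*=\inf\{f:H=0\}$. This section applies to any polynomials $f$ and $H\ge0$ of degree at most $e-2$, with $e\ge6$ even. For (1) we take $e=2d+4$.

For $a,b>0$ define

$$F_{a,b}=f+bH+a^{-1}\sum_ju_j^e,\qquad \mu(a,b)=\min_{\mathbb R^\nu}F_{a,b},\qquad \mu(a)=\inf_{H=0}F_{a,b}.$$

Since $f+a^{-1}\sum_j u_j^e$ is coercive,

$$\mu(a,b)\uparrow\mu(a)\ \ (b\to\infty),\qquad \mu(a)\downarrow p^*\ \ (a\to\infty).\tag{3}$$

Let $\mathcal Q$ be the quotient of the polynomial ring by the partial derivatives of $F_{a,b}$. Its relations are

$$u_j^{e-1}=-\frac ae\,\partial_j(f+bH).\tag{4}$$

Their leading monomials are coprime. Thus $\mathcal Q$ has the basis $u^\beta$, $0\le\beta_j\le e-2$, and dimension $D=(e-1)^\nu$. Its real points are the real critical points of $F_{a,b}$. The value of an element at any point is an eigenvalue of its multiplication matrix.

Each use of (4) lowers the degree by at least two. A polynomial of degree at most $2\nu e$ therefore reaches its normal form in at most $\ell:=\nu e$ rounds.

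In $\mathcal Q$, the element $F_{a,b}$ equals $F_{a,b}-e^{-1}\sum_j u_j\partial_jF_{a,b}$. This polynomial has degree at most $e-2$, is affine in $b$, and does not involve $a$. Hence the multiplication matrices of $F_{a,b}$ and of the basis monomials have polynomial entries of degree at most $\ell$ in each of $a,b$. We denote the matrix of $F_{a,b}$ by $M(a,b)$.

The two limits in (3) can be combined.

**Lemma 1.** *Let $E=\ell D+1$. For all but finitely many $\alpha<p^*$, one has $\mu(a,a^E)>\alpha$ for all sufficiently large $a$.*

*Proof.* Except for finitely many $\alpha$, the polynomial $\det(M(a,b)-\alpha I)$ is nonzero. Its degree in $a$ is at most $\ell D$. By Cauchy's root bound, its roots in $b$ are $O(a^{\ell D})$ as $a\to\infty$. Thus, for large $a$, we have $\mu(a,b)\ne\alpha$ for all $b\ge a^E$. This function is continuous in $b$, and it eventually exceeds $\alpha$ by (3). □

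## 3. Sums of squares in the gradient algebra

### 3.1. An exact SDP for all instances

Substitute $a=\tau^{-2}$ and $b=\tau^{-2E}$, and call the resulting polynomial $F_\tau$. Regard $\mathcal Q$ as an algebra over the field $\mathbb K=\mathbb R((\tau))$ of Laurent series. Put

$$B=2\ell(E+1),\qquad J=5BD^3.$$

The multiplication matrices above have degree at most $B$ in $1/\tau$. Write $\pi=-\operatorname{ord}_\tau$ for the pole order, extended to the algebraic closure of $\mathbb K$. For an element of $\mathcal Q$, let $\pi$ be the largest pole order in its multiplication matrix.

**Lemma 2.** *For all but finitely many $\alpha<p^*$, one has $F_\tau-\alpha=r_1^2+r_2^2$ in $\mathcal Q$, with $\pi(r_i)\le J$.*

*Proof.* Put $t=F_\tau-\alpha$. We may assume the conclusion of Lemma 1, and that $t$ is invertible. Its determinant is a nonzero polynomial in $1/\tau$, so Cramer's rule gives $\pi(t^{-1})\le BD$.

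Modulo nilpotents, $\mathcal Q$ is a product of finite extensions of $\mathbb K$. In a factor containing $\sqrt{-1}$, use

$$t=\Big(\frac{t+1}2\Big)^2+\Big(\sqrt{-1}\,\frac{t-1}2\Big)^2.\tag{5}$$

Every other factor is $\mathbb R((\sigma))$ with $\tau=\pm\sigma^j$ for some $j$. The coordinates in this factor are algebraic series, hence convergent. They give real critical points for small $\sigma\ne0$ of either sign. By Lemma 1, $t$ is positive at these points, so it is a square in this factor. In both cases $t$ is a sum of two squares of elements of pole order at most $B$.

Choose a real linear form $v$ in $u$ that separates the points of $\mathcal Q$ over the algebraic closure, and let $v_i$ be its values. The polynomial $\prod_i(T-v_i)$ is the squarefree part of a monic polynomial over $\mathbb R[1/\tau]$. Its discriminant is therefore a nonzero element of that ring. Since $\pi(v_i-v_j)\le B$, it follows that

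$$\pi\Big(\prod_{j\ne i}(v_i-v_j)^{-1}\Big)\le BD^2.$$

Lagrange interpolation now gives $t_1,t_2\in\mathbb K[v]$ such that $t_1^2+t_2^2=t$ modulo nilpotents, and

$$\pi(t_i)\le B(D^2+2D+1)\le2BD^2.$$

The element $\eta=(t_1^2+t_2^2)/t-1$ satisfies $\eta^D=0$ and $\pi(\eta)\le5BD^2$. Take

$$r_i=t_i\sum_{j<D}\binom{-1/2}{j}\eta^j.\qquad\square$$

Let $\mathbf m$ be the vector of all monomials $\tau^ju^\beta$ with $|j|\le2J$ and $u^\beta$ in the basis. Consider the problem of maximizing $\alpha$ subject to

$$F_\tau-\alpha=\mathbf m^TX\mathbf m+\sum_jk_j\,\partial_jF_\tau+\tau^{2B}r,\qquad X\succeq0.\tag{6}$$

The identity is in $\mathbb R[\tau,\tau^{-1},u]$. The unknown $k_j$ have degree at most $2\nu e$ in $u$ and $\tau$-exponents in $[-4J,4J]$. The unknown $r$ is a combination of the $\tau^ju^\beta$ with $0\le j\le4J$ and $u^\beta$ in the basis.

**Theorem 1.** *For all $p,q,g_1,\dots,g_m$ of degree at most $d$, the value of (6) is $p^*$, including when $p^*=\pm\infty$. The problem can be written as an affine SDP of size $d^{O(n+m)}$ in the coefficients of these polynomials.*

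*Proof.* Suppose (6) holds. Evaluate it at a global minimizer of $F_\tau$, for small $\tau>0$. The basis monomials are $O(\tau^{-B})$ there, being eigenvalues of their multiplication matrices. Hence

$$\mu(\tau^{-2})-\alpha\ \ge\ \min F_\tau-\alpha\ \ge\ -O(\tau^B).$$

By (3), $\alpha\le p^*$.

Conversely, take $\alpha,r_1,r_2$ from Lemma 2. Write $r_i$ in the basis, and obtain $\bar r_i$ by deleting the powers of $\tau$ above $2J$. In $\mathcal Q$,

$$F_\tau-\alpha-\bar r_1^2-\bar r_2^2=\sum_i(r_i-\bar r_i)(r_i+\bar r_i).$$

The right side has order greater than $J$, so its normal form has order greater than $J-B\ge2B$. The left side is a Laurent polynomial with $\tau$-exponents in $[-2J,4J]$. Reducing it by (4) gives (6) within the stated ranges. So the supremum is $p^*$.

Comparing coefficients in (6) gives $d^{O(n+m)}$ linear equations, whose coefficients are at most quadratic in $\theta$. Replace each term $\theta_i\theta_jy$ by $\theta_iy'$, with a new equation $y'=\theta_jy$. Treat the constant terms in the same way, with $y=1$. The data are then affine. □

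### 3.2. Continuous families

We will also need square roots that remain bounded as the instance varies. Let $\mathcal Q_\theta$ be commutative real algebras on a fixed finite-dimensional space, with a fixed unit and with structure constants continuous in $\theta$.

**Lemma 3.** *Near any $\theta_0$ there are continuous, pairwise orthogonal idempotents $e_0$ and $e_c$ with sum $1$, where $c$ runs over the real points of $\mathcal Q_{\theta_0}$, such that the following hold.*

1. *$-e_0$ is the square of a continuous element.*
2. *If $g(\theta)\in\mathcal Q_\theta$ is continuous and $g(\theta_0)$ is positive at $c$, then near $\theta_0$ the element $e_cg$ is the square of a continuous unit of $e_c\mathcal Q_\theta$.*

*Proof.* Decompose $\mathcal Q_{\theta_0}$ into local algebras, and let $e_0$ collect those with residue field $\mathbb C$. The equation $y^2=y$ has the invertible derivative $2y-1$ at each idempotent, so the idempotents extend continuously. An idempotent close to $0$ is $0$, which preserves orthogonality and the sum.

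At $\theta_0$ the units $1-2e_0$ and $e_cg+1-e_c$ are squares modulo nilpotents, hence squares. Their roots extend by the implicit function theorem. Multiply these roots by $e_0$ and $e_c$ respectively. □

## 4. Well-posed programs from games

### 4.1. Game functions

A *game function* is a function

$$\gamma(\theta)=\max_{\xi\in\mathcal X}\min_{\zeta\in\mathcal Y}T(\theta,\xi,\zeta),$$

where $\mathcal X,\mathcal Y$ are nonempty compact spectrahedra and $T$ is affine in each argument separately. Its size is the sum of the dimensions and matrix orders of the two spectrahedra. Game functions are continuous.

The connection between such games and SDP is studied in [8], and value functions of parametric matrix games in [1]. The monotone circuits in the next proof follow Tarasov and Vyalyi [20].

**Lemma 4.**

1. *Game functions are closed under affine combinations, maxima, minima, composition, and the homogenization $(s,\theta)\mapsto s\gamma(\theta/s)$ for $s>0$. Each operation increases the total size polynomially.*
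2. *A polynomial given by a circuit agrees on any given cube with a game function of proportional size.*
3. *A game function is the value of an affine SDP of polynomially related size that, for every $\theta$, is strictly feasible and has bounded superlevel sets.*

*Proof.* (1) For sums use product strategy sets, and for negation use the minimax theorem. For homogenization, multiply the part of $T$ independent of $\theta$ by $s$. Maxima and minima follow from composition with a game on a simplex.

For composition, write the outer payoff as $\sum_la_l(\xi)b_l(\zeta)c_l(\eta)$. Here all factors are affine, and $a_l,b_l$ are positive on the strategy sets. This is possible because positive affine functions span all affine functions. After substituting game functions for $\eta$, each $c_l$ is the value of a game $(\mathcal X_l,\mathcal Y_l,T_l)$. Let the players also choose $\xi_l\in a_l(\xi)\mathcal X_l$ and $\zeta_l\in b_l(\zeta)\mathcal Y_l$, with payoff

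$$\sum_la_lb_l\,T_l(\theta,\xi_l/a_l,\zeta_l/b_l).$$

The new strategy sets are compact spectrahedra, and this payoff is separately affine. Saddle points of the inner and outer games combine to a saddle point with the required value.

(2) Replace products by squarings, and shift the inputs to be nonnegative. The identity

$$(P-P')^2=2P^2+2P'^2-(P+P')^2$$

expresses the output as a difference of two circuits that use only sums, squares, nonnegative constants and nonnegative scalar multiples.

For such a circuit, introduce a variable for each input and gate. Restrict the input variables to the cube, relax each gate equation to "$\ge$", and impose large upper bounds. Over this compact spectrahedron, minimize the output plus $C$ times the $\ell_1$-distance from the input variables to the actual inputs. For $C$ above the Lipschitz constant, the minimum is the circuit value. The distance is a maximum over a box, so this is a game.

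(3) Restrict to affine hulls, translate, and remove common kernels. Both spectrahedra are then given by pencils equal to $I$ at the origin. Let the pencil of $\mathcal Y$ be $I+\sum_j\zeta_jB_j$, and write $T=t_0(\theta,\xi)+\sum_j\zeta_jt_j(\theta,\xi)$. By duality,

$$\gamma(\theta)=\max\{t_0-\operatorname{tr}Y:\ \xi\in\mathcal X,\ Y\succeq0,\ \langle B_j,Y\rangle=t_j\}.$$

Since $\mathcal Y$ is bounded, the $B_j$ are linearly independent, and their orthogonal complement contains a positive definite matrix. Solve the equations using fixed bases. The resulting affine SDP is strictly feasible. On each superlevel set, $\xi$ and $\operatorname{tr}Y$ are bounded. □

### 4.2. From local bounds to small games

From now on $\Theta=[-1,1]^k$ and $N=(\nu d)^\nu$. *Small* means of size $N^{O(1)}$. Constructions will be nested only a bounded number of times, so smallness is preserved. The letter $K$ denotes positive integers at most $2^{N^{O(1)}}$. By repeated squaring, $K$-th powers have small circuits.

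A *weight* is a small game function $w$ with values in $[0,1]$ on $\Theta$. Put $\Theta_w=\{\theta\in\Theta:w(\theta)>0\}$. A function $\psi$ on $\Theta_w$ is *$w$-representable* if some $w^K\psi$, extended by zero, agrees on $\Theta$ with a small game function.

Small game functions and the functions $Cw^{\pm K}$ are $w$-representable. The class is closed under substitution into small games, by homogenization. It is closed under substitution into small circuits, by clearing powers of $w$ at each gate.

A first order formula over $\mathbb R$ is *short* if it has a bounded number of quantifier blocks, $N^{O(1)}$ variables, and degrees at most $2^{N^{O(1)}}$. The graph of a small game function has a short formula, which asserts the existence of a saddle point. So do the minima and feasibility conditions used below.

**Lemma 5.** *Let $\Pi(\theta,t)$ be short. Suppose every point of $\Theta_w$ has a neighborhood on which $\Pi$ holds for all $t$ above a common threshold. Then there are $C\ge1$ and $K$ such that $\Pi(\theta,t)$ holds whenever $\theta\in\Theta_w$ and $t\ge Cw(\theta)^{-K}$.*

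*Proof.* Let $h(\varepsilon)$ be the infimum of the nonnegative thresholds valid on all of $\{\theta\in\Theta:w(\theta)\ge\varepsilon\}$. It is finite by compactness, and nonincreasing. Its graph has a short formula.

Eliminating blocks of $k_1,\dots,k_r$ quantified variables from polynomials of degree $\delta$ produces polynomials of degree $\delta^{O(k_1)\cdots O(k_r)}$ [2, Theorem 14.16]. So, for small $\varepsilon$, the graph of $h$ lies on an algebraic curve of degree at most some $K$. Cauchy's bound gives $h(\varepsilon)=O(\varepsilon^{-K})$. □

**Lemma 6.** *Consider a small SDP of maximization form with $w$-representable data. Let $\varphi$ and $\eta\ge0$ be functions on $\Theta_w$ with short formulas. Suppose that there are feasible points of objective at least $\varphi-\eta$, and dual feasible points of objective at most $\varphi$, both locally bounded on $\Theta_w$. Then some $w$-representable $\tilde\varphi$ satisfies $\varphi-\eta\le\tilde\varphi\le\varphi$.*

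*Proof.* By Lemma 5 these points may be taken with $|y|\le t$ and $\operatorname{tr}Z\le t$, where $t=Cw^{-K}$. Let $\tilde\varphi$ be the max-min value of the Lagrangian

$$b_0+\sum_iy_ib_i+\Big\langle Z,A_0+\sum_iy_iA_i\Big\rangle$$

over $|y|\le t$ and $Z\succeq0$, $\operatorname{tr}Z\le t$. The two given points prove the inequalities. Rescaling $y$ and $Z$ by $t$ gives a fixed small game with $w$-representable arguments. □

## 5. Optimization of rational functions: a well-posed SDP

Both settings reduce to minimization over a fixed nonempty compact set

$$V=\{x\in\mathbb R^{\nu-1}:h_1(x)=\dots=h_l(x)=0\},\qquad \deg h_i\le d,\quad l<\nu.$$

In (C), use $h_i=g_i-s_i^2$ and include the slack variables in $x$, so that $\nu=n+m+1$. In (U), use the unit sphere and the homogenizations, so that $\nu=n+2$. After rescaling the variables, $V$ lies in the closed unit ball.

Let $U$ be the set of $(p,q)$ such that $q$ has no zero on $V$ and, at every minimizer of $p/q$ on $V$,

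- the gradients of the $h_i$ are linearly independent, and
- the Hessian of the Lagrangian is positive definite on the tangent space.

Every regular instance lies in $U$. In (C), this holds because the slack variable of an active constraint contributes twice its positive multiplier to the Hessian. On $U$ we have $p^*=\min_Vp/q$.

### 5.1. The decision problem

We first compare two minima. They can be approximated to any accuracy supplied as data, and a characteristic polynomial supplies a short list of accuracies, one of which suffices. The use of its extreme coefficients is classical; see [3, 7] and, recently, [14].

**Lemma 7.** *Let $w$ be a weight. For $i=1,2$, let $P_i,Q_i$ have degree $(\nu d)^{O(1)}$ and coefficients given by small circuits in $\theta$. Suppose $Q_i$ has no zero on $V$ for $\theta\in\Theta_w$, and put $\varphi_i=\min_VP_i/Q_i$. Then there is a weight $w'$ with*

$$\Theta_{w'}=\{\theta\in\Theta_w:\varphi_1(\theta)>\varphi_2(\theta)\}.$$

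*Proof.* Apply Section 2 to $f=zP_i$ and $H=(zQ_i-1)^2+\sum_j h_j^2$. This gives minima $\mu_i(a,b)$ and matrices $M_i(a,b)$. The structure constants of the algebras have small circuits in $(\theta,a,b)$: compute the normal forms of monomials in order of degree.

*Approximation.* Let $\varepsilon\le w$ be a weight. We construct $\varepsilon$-representable functions $\tilde\varphi_i$ with

$$|\tilde\varphi_i-\varphi_i|\le2\varepsilon.\tag{7}$$

On $\Theta_\varepsilon$ the function $\varphi_i$ is continuous, and the sets $\{H=0\}$ are locally uniformly bounded. Lemma 5 therefore gives $a=C\varepsilon^{-K}$ with $\mu_i(a)\le\varphi_i+\varepsilon$.

By (3), continuity in $\theta$, and monotonicity in $b$, we have $\mu_i(a,b)>\varphi_i-\varepsilon$ for large $b$, locally uniformly. Choose $b$ by Lemma 5 as well. Then $F=F_{a,b}$ satisfies $|\min F-\varphi_i|\le\varepsilon$.

Now maximize $\alpha$ subject to $F-\alpha$ being a sum of squares in $\mathcal Q$. For $\alpha=\min F-\varepsilon$, this element is positive at all real points. Lemma 3, together with (5) on the factor $e_0\mathcal Q$, provides locally bounded Gram matrices. Evaluation at a minimizer of $F$ gives a locally bounded dual point of objective $\min F$. Lemma 6 proves (7).

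*Choice of accuracy.* The difference $\mu_1(a,b)-\mu_2(a,b)$ is a root of

$$\chi(a,b,T)=\det(TI-M_1\otimes I+I\otimes M_2).$$

Let $c_j(\theta)$ be the $N^{O(1)}$ coefficients of $\chi$ as a polynomial in $(a,b,T)$. They have small circuits, by interpolation and division-free evaluation of determinants. Let $C_0$ bound them on $\Theta$.

Fix $\theta\in\Theta_w$. Take the leading coefficient of $\chi$ in $b$, and then its leading coefficient in $a$. By (3), the resulting nonzero polynomial in $T$ vanishes at $\varphi_1-\varphi_2$. If this difference is positive, Cauchy's bound gives an index $j$ with

$$\varphi_1-\varphi_2\ge|c_j|/(2C_0)>0.\tag{8}$$

Put $\varepsilon_j=\min(w,|c_j|/(18C_0))$, and let $\tilde\varphi_{ij}$ be the corresponding approximations (7). For a suitable $K$,

$$w'=\min\Big(1,\ \sum_j\varepsilon_j^K\max(0,\tilde\varphi_{1j}-\tilde\varphi_{2j}-4\varepsilon_j)\Big)$$

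is a weight, where a term is zero when $\varepsilon_j=0$. By (7), a positive term implies $w>0$ and $\varphi_1>\varphi_2$. Conversely, (8) gives $\varphi_1-\varphi_2\ge9\varepsilon_j>0$ for some $j$, and that term is positive. □

Put $\Lambda(\theta)=1+\|\theta\|_1$. If $\gamma$ is a small game function, so is $\Lambda\gamma(\theta/\Lambda)$, and $\theta/\Lambda\in\Theta$ for every $\theta$. This removes the restriction to the cube.

**Theorem 2.** *In settings (C) and (U) there is an affine SDP of size $(\nu d)^{O(\nu)}$, whose parameter is a polynomial $f$ of degree at most $d$, that is well posed for every $f$. Its value is positive, zero or negative according as the minimum of $f$ on $S$ is positive, zero or negative. In (U), the minimum meant is that of $f^h$ on the unit sphere.*

*Proof.* Lemma 7 gives weights $w_+$ and $w_-$ that are positive exactly where the minimum is positive and negative, respectively. Apply Lemma 4(3) to $\Lambda\cdot(w_+-w_-)(\theta/\Lambda)$. □

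Applied in degree $2d$ to $pq-\alpha q^2$, this decides whether $\alpha\le p^*$, for every instance.

### 5.2. Certificates on small balls

For $\theta\in U$ write $G_\theta=pq-p^*q^2$. A *certificate on the ball $(c,\rho)$* is an identity

$$G_\theta=\sigma_0+(\rho^2-|x-c|^2)\sigma_1+\sum_ik_ih_i,\tag{9}$$

where $\sigma_0,\sigma_1$ are sums of squares of degrees at most $4d$ and $4d-2$, and $\deg k_i\le d$. We pass from one ball to another by the identity

$$\rho^2-|x-c|^2=2(r^2-|x-\tilde x|^2)+|x-2\tilde x+c|^2+\big(\rho^2-2r^2-2|\tilde x-c|^2\big).\tag{10}$$

**Lemma 8.** *For $\theta_0\in U$ there are a neighborhood of $\theta_0$ and $\rho_0>0$ such that certificates (9), with uniformly bounded coefficients, exist for all $\theta$ in that neighborhood, all $|c|\le2$, and all $0<\rho\le\rho_0$.*

*Proof.* First let $\Gamma(x)$ be a symmetric polynomial matrix with $\Gamma(c)\succ0$. Put $y=(x-c)/\rho$. Each polynomial $1\pm y^\beta$ has the form $\sigma_0+(1-|y|^2)\sigma_1$, with both terms of degree at most $2|\beta|$. To see this, use

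$$2(1\pm y^\beta)=(1\pm y^\beta)^2+(1-y^{2\beta}),$$

and telescope $1-y^{2\beta}$ into squares times the polynomials $1-y_i^2$.

Split the Taylor coefficients of $\Gamma$ as $\Gamma_\beta^+-\Gamma_\beta^-$, with both parts positive semidefinite. Then

$$\Gamma=\Big(\Gamma(c)-\sum_{\beta\ne0}\rho^{|\beta|}(\Gamma_\beta^++\Gamma_\beta^-)\Big)+\sum_{\beta\ne0}\rho^{|\beta|}\big(\Gamma_\beta^+(1+y^\beta)+\Gamma_\beta^-(1-y^\beta)\big).$$

For a fixed small $\rho$ the first term is positive definite. The resulting certificate persists, with bounded coefficients, under small changes of $\Gamma$.

Now fix a center $c$. If it is not a minimizer on $V$ at $\theta_0$, then $G_{\theta_0}+L\sum_ih_i^2$ is positive at $c$ for large $L$. The scalar case above gives (9) near $\theta_0$.

Suppose $c$ is a minimizer. By the implicit function theorem it continues to a stationary point $c(\theta)\in V$, with continuous multipliers and value $\varphi(\theta)\ge p^*$. For suitable continuous $\lambda_i(\theta)$ and large $L$, the polynomial

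$$pq-\varphi q^2-\sum_i\lambda_ih_i+L\sum_ih_i^2$$

has zero value, zero gradient and positive definite Hessian at $c(\theta)$. By Taylor's formula it equals

$$(x-c(\theta))^T\Gamma_\theta(x)(x-c(\theta)),$$

with $\Gamma_\theta$ continuous in $\theta$ and $\Gamma_{\theta_0}(c)\succ0$. Apply the matrix case and add the square $(\varphi-p^*)q^2$.

Each center thus has a radius that works near $\theta_0$. Cover $\{|c|\le2\}$ by finitely many of the corresponding open balls of half radius, and let $\rho_0$ be the smallest half radius. Identity (10) transfers these finitely many certificates to every ball in the statement. □

The required balls may be arbitrarily small, so a program of fixed size cannot cover $V$ by them. We use only balls centered at the real points of a gradient algebra. One identity over that algebra treats them all, without computing the centers.

**Lemma 9.** *There is a weight $w$ with $\Theta_w=U\cap\Theta$ for which $p^*$ is $w$-representable.*

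*Proof.* *The weight.* Lemma 7, applied to $\min_Vq^2$ and $0$, gives a weight that is positive exactly when $q$ has no zero on $V$.

Let $R=p/q$, let $\mathbf J$ be the Jacobian of the $h_i$, and put $\delta=\det(\mathbf J\mathbf J^T)$. Where $q\delta\ne0$, define

$$\lambda=(\mathbf J\mathbf J^T)^{-1}\mathbf J\nabla R,\qquad 
\Delta=\delta\det\left[q^3\delta\begin{pmatrix}\nabla^2R-\sum_i\lambda_i\nabla^2h_i&\mathbf J^T\\ \mathbf J&0\end{pmatrix}\right].$$

The expression $\Delta$ is a polynomial of degree $O(\nu^2d)$, whose coefficients have small circuits. At a minimizer with independent constraint gradients, the Hessian on the tangent space is positive semidefinite. So $\Delta\ne0$ at a minimizer exactly when both conditions defining $U$ hold there.

Hence, when $q$ has no zero on $V$, membership in $U$ is equivalent to $\min_V(R+\Delta^2)>\min_VR$. A second application of Lemma 7 gives $w$.

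*The radius.* Consider the following statement about $(\theta,t)$: on some neighborhood of $\theta$, uniformly bounded certificates (9) exist for all $|c|\le2$ and $0<\rho\le4/t$. It is short. By Lemmas 8 and 5, it holds for $t=Cw^{-K}$. Put $r=1/t\le1$.

*The centers.* Apply Section 2 to $f=zp$ and $H=(zq-1)^2+\sum_ih_i^2$. We claim that for large $t'$, locally uniformly on $\Theta_w$, the polynomial $F_{t',t'}$ has a real critical point of norm at most $t'$ whose $x$-part is within $r$ of a global minimizer.

Fix $\theta_0\in\Theta_w$. Its minimizers are finite in number, and every minimizer at a nearby $\theta$ is the continuation of one of them. Lift such a continuation to a point $u(\theta)\in\{H=0\}$.

Choose a small ball about $u(\theta_0)$, of radius less than $r(\theta_0)/2$, on whose boundary $H=0$ implies $f>f(u(\theta_0))$. By compactness and continuity there are $b_0,\kappa>0$ such that

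$$f+b_0H>f(u(\theta))+\kappa$$

on this boundary, for all $\theta$ near $\theta_0$. For large $t'$, the value of $F_{t',t'}$ at $u(\theta)$ is therefore below all its boundary values. So there is a critical point inside the ball, which proves the claim.

Choose $t'$ by Lemma 5. Let $\mathcal Q_\theta$ be the algebra of $F_{t',t'}$, and let $\tilde x$ be the vector of classes of the $x$-coordinates in it.

*The program.* With new indeterminates $x$, maximize $\alpha$ subject to

$$pq-\alpha q^2=\sigma_0+(r^2-|x-\tilde x|^2)\sigma_1+(1-|x|^2)\sigma_2+\sum_ik_ih_i\quad\text{in }\mathcal Q_\theta[x].\tag{11}$$

Here the $\sigma_j$ are sums of squares, and the $\sigma_j$ and $k_i$ have degree at most $4d+2$ in $x$. This is a small SDP with $w$-representable data.

Evaluate at a minimizer $x^*$ and the nearby real point just found, and divide by $q(x^*)^2$. This gives a locally bounded dual feasible point of objective $p^*$. By Lemma 6 with $\eta=0$, it remains to find locally bounded solutions of (11) for $\alpha=p^*$.

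Fix $\theta_0$ and split $G_\theta$ using the idempotents of Lemma 3. We write $c$ also for the $x$-part of a real point.

- On the factor $e_0$, the element $-e_0$ is a square, so (5) writes $e_0G_\theta$ as a sum of squares.

- If $|c|\le2$, take the certificate (9) with $\rho=2r(\theta)$. It is available and bounded near $\theta_0$, because $2r(\theta)\le4r(\theta_0)$ there. Substitute (10) and multiply by $e_c$. The last term of (10) is positive at the real point, so its product with $e_c$ is a square by Lemma 3.

- If $|c|>2$, use
$$2(1-|x|^2)+2(r^2-|x-\tilde x|^2)+|2x-\tilde x|^2=2+2r^2-|\tilde x|^2.$$
The right side is negative at the real point. By Lemma 3, $-e_c$ therefore has the form of the right side of (11), in degree two. So does $e_cG_\theta$, in degree at most $4d+2$, because $4G_\theta=(G_\theta+1)^2-(G_\theta-1)^2$.

All coefficients in these representations are bounded near $\theta_0$. Their sum is the required solution. □

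### 5.3. The optimization problem

**Theorem 3.** *In settings (C) and (U) there is an affine SDP of size $(\nu d)^{O(\nu)}$, with parameter $(p,q)$, such that:*

1. *its value is $p^*$ for all $p,q$ of degree at most $d$;*
2. *at every regular instance it is strictly feasible and its feasible set is compact, so it is well posed.*

*Here $\nu=n+m+1$ in (C) and $\nu=n+2$ in (U).*

*Proof.* Both $U$ and $p^*$ are invariant under positive scaling of $\theta=(p,q)$. Take $w$ and $K$ from Lemma 9, and put $\omega=w(\theta/\Lambda)^K$. For a small constant $\kappa>0$, the functions

$$W=\Lambda\omega,\qquad \Psi=\Lambda\omega p^*,\qquad W'=\kappa\Lambda\omega^2$$

are small game functions, all equal to zero off $U$. Since game functions are bounded on $\Theta$, we have $|p^*|=O(1/\omega)$ on $U$.

Write the program of Theorem 1 as $\sup\{\alpha:A(\theta,\alpha,y)\succeq0\}$. Maximize $\alpha_1-\alpha_2$ subject to

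$$\begin{gathered}
A(\theta,\alpha_1-\alpha_2,y)+\sigma I\succeq0,\qquad sW\ge\sigma,\\
\Psi+\alpha_1(-W)+\alpha_2W\ge0,\qquad \Lambda+t(-W')\ge0,\\
0\le s,\alpha_1,\alpha_2\le t,\qquad -t\le y_i\le t.
\end{gathered}\tag{12}$$

Off $U$ we have $\sigma\le0$, and $t$ has no upper bound. So (12) has the same value as the program of Theorem 1.

On $U$, the constraint involving $\Psi$ says $\alpha_1-\alpha_2\le p^*$. The constraint involving $W'$ bounds $t$, and hence all the variables. Conversely, let $\alpha\in[p^*-1,p^*]$ and $y=0$. Then $\|A(\theta,\alpha,0)\|=O(\Lambda/\omega)$. Choose positive

$$\alpha_1,\alpha_2=O(1/\omega),\qquad\sigma=O(\Lambda/\omega),\qquad s,t=O(\omega^{-2}),$$

with $\alpha_1-\alpha_2=\alpha$, successively large enough. The implied constants do not depend on $\theta$ or $\kappa$. For small $\kappa$ all constraints hold, and they hold strictly if $\alpha<p^*$.

It remains to remove the game functions. Each occurs on the larger side of an inequality, in a term $v\gamma(\theta)$ where $v$ is a nonnegative variable or the constant $1$. Take the program for $\gamma$ from Lemma 4(3). Using fresh variables $y'$, replace the term by $vb_0+\sum_iy_i'b_i$, and add the constraint

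$$vA_0+\sum_iy_i'A_i\succeq0.$$

Since that program has bounded superlevel sets, it has no nonzero recession direction of nonnegative objective. The replacement term therefore has attained maximum $v\gamma(\theta)$ for every $v\ge0$. So the projection onto the variables of (12) is unchanged. For $v>0$, strictly feasible $y'$ approach this maximum, so strict feasibility on $U$ is preserved.

Finally, fix $\theta\in U$. On the feasible set each replacement term is bounded above. The inequalities (12) then bound each term below. The absence of recession directions now bounds all the $y'$. The resulting program has affine data and is small. □

## 6. Conclusions and discussion

For fixed $n$ and $m$, rational minimization has an exact SDP reformulation of polynomial size with affine data. For $n=2$ and $m=0$ this answers the question in [9]. In settings (C) and (U), a single such program is also well posed at every regular instance, however close that instance is to being degenerate. The decision problem has a program of polynomial size that is well posed everywhere.

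Some restriction in Theorem 3(2) is necessary. In (U), if $q^h$ has a zero on the sphere, then arbitrarily close instances have coprime numerator and denominator, with a denominator that changes sign. Their infimum is $-\infty$ by [9, Theorem 2], whereas a well-posed program stays feasible under small perturbations. Among the remaining instances in (U), the regular ones form an open set of full measure, by Sard's theorem.

We have not proved that polynomial size is compatible with well-posedness at instances with degenerate minimizers. At those instances Theorem 3 asserts exactness only. Also, while the program of Theorem 1 is explicit, Theorems 2 and 3 use real constants obtained by compactness. We give no bound on the condition numbers of those programs, and hence no running time bound for an interior point method applied to them.
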